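# M-convex Intersection by Continuous Relaxation —A Tight Proximity Theorem—

Claude

*Autonomous unpublished manuscript*

## Abstract

Moriguchi, Shioura, and Tsuchimura (2011) proved that the minimizers of an M-convex function in $n$ integer variables and those of its continuous relaxation lie at $L_\infty$ distance less than $n-1$. We prove the same bound for the M-convex intersection problem, the minimization of a sum of two M-convex functions. As in their setting, each summand is relaxed to a closed proper M-convex function on the closed convex hull of its effective domain. More precisely, if the problem is feasible and the relaxed feasible region has dimension $d\ge 1$, then every optimal solution to either problem is at distance less than $d$ from an optimal solution to the other. The bound is best possible for every $d$, and for three summands the distance can be exponential in $n$. As an application, we show that the distance for the M-convex submodular flow problem is less than the number of arcs.

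## 1 Introduction

Discrete convex analysis [11] has two basic tractable problems on M-convex functions: minimizing one such function, and minimizing a sum of two. The first generalizes the minimum weight base problem for matroids. The second generalizes weighted matroid intersection and convex cost flow. A tight proximity theorem for continuous relaxation is known for the first problem [7]. In this paper we establish one for the second.

**M-convex intersection** Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $\chi_i$ for the $i$th unit vector and put $e_{ij}=\chi_i-\chi_j$. The index sets of the positive and negative components of a vector $x$ are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$. Following Murota [8, 11], we call $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ *M-convex* if $\mathrm{dom}_{\mathbf Z}\,g=\{x\in\mathbf Z^n\mid g(x)<+\infty\}$ is nonempty and the following holds:

**(M-EXC[Z])** For $x,y\in\mathrm{dom}_{\mathbf Z}\,g$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)$ with
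$$g(x)+g(y)\ge g(x-e_{ij})+g(y+e_{ij}).$$

Given M-convex functions $g_1,g_2$, the *M-convex intersection problem* is
$$(\mathsf{MI})\qquad\text{Minimize}\quad g_1(x)+g_2(x)\qquad\text{subject to}\quad x\in\mathrm{dom}_{\mathbf Z}\,g_1\cap\mathrm{dom}_{\mathbf Z}\,g_2 .$$
Its objective function need not satisfy (M-EXC[Z]). Two standard instances are as follows.

**Example 1.1** (Nonseparable resource allocation under a submodular constraint). Let $g_2$ be the indicator function of the integral points of an integral base polyhedron. Then (MI) minimizes $g_1$ under a submodular constraint. For instance, $g_1$ may have the form $\sum_{Y\in\mathcal F}\varphi_Y(\sum_{i\in Y}x(i))$ on a hyperplane of constant component sum, with a laminar family $\mathcal F$ and convex functions $\varphi_Y$. This combines the laminar objective and the submodular constraint, which are treated separately in [7]. □

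**Example 1.2** (M-convex submodular flow [10]). Let $G=(V,E)$ be a directed graph without loops and with $E\neq\emptyset$. For $\xi\in\mathbf R^E$, let $\partial\xi(v)$ be the flow leaving $v$ minus the flow entering $v$. We are given convex functions $\varphi_a:\mathbf R\to\mathbf R$ $(a\in E)$, capacities $\ell,u$ with integral or infinite components, and an M-convex function $g$ on $\mathbf Z^V$. The problem is
$$(\mathsf{MSF})\qquad\text{Minimize}\quad\sum_{a\in E}\varphi_a(\xi(a))+g(\partial\xi)\qquad\text{subject to}\quad\ell\le\xi\le u,\ \ \partial\xi\in\mathrm{dom}_{\mathbf Z}\,g,\ \ \xi\in\mathbf Z^E.$$
Section 3 recalls how to write it in the form (MI). □

**Continuous relaxation** A convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}_{\mathbf R}f$ is *M-convex*, in the sense of Murota and Shioura [12], if the following holds:

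**(M-EXC[R])** For $x,y\in\mathrm{dom}_{\mathbf R}f$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)$ such that, for all sufficiently small $\varepsilon>0$,
$$f(x)+f(y)\ge f(x-\varepsilon e_{ij})+f(y+\varepsilon e_{ij}).$$

We call $f$ an *M-convex relaxation* of an M-convex function $g$ on $\mathbf Z^n$ if

- $f$ is a closed proper M-convex function,
- $f=g$ on $\mathbf Z^n$, and
- $\mathrm{dom}_{\mathbf R}f$ is the closed convex hull of $\mathrm{dom}_{\mathbf Z}\,g$.

This is the notion of relaxation used in [7, Section 2.3]. Every M-convex function has one, and in general it has many. Fix arbitrary M-convex relaxations $f_1,f_2$ of $g_1,g_2$, and consider
$$(\overline{\mathsf{MI}})\qquad\text{Minimize}\quad f_1(x)+f_2(x)\qquad\text{subject to}\quad x\in\Omega:=\mathrm{dom}_{\mathbf R}f_1\cap\mathrm{dom}_{\mathbf R}f_2 .$$
Likewise, $(\overline{\mathsf{MSF}})$ arises from (MSF) by allowing real flows and replacing $g$ with an M-convex relaxation.

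**Our results** The main theorem bounds the distance between integral and real optimal solutions by the dimension of the polyhedron $\Omega$. If this dimension is zero, there is only one feasible point.

**Theorem 1.3** (Proximity theorem for (MI)). *Let $f_1,f_2$ be M-convex relaxations of $g_1,g_2$. Suppose that* (MI) *is feasible and that $d=\dim\Omega\ge1$.*

(i) *If $y_*$ is optimal for* (MI)*, then $(\overline{\mathsf{MI}})$ has an optimal solution $x_*$ with $\|x_*-y_*\|_\infty<d$.*

(ii) *If $x_*$ is optimal for $(\overline{\mathsf{MI}})$, then* (MI) *has an optimal solution $y_*$ with $\|y_*-x_*\|_\infty<d$.*

The component sum is constant on $\Omega$, so $d\le n-1$. This gives the following.

**Corollary 1.4.** *For every feasible instance of* (MI) *and all M-convex relaxations $f_1,f_2$, statements* (i) *and* (ii) *hold with the bounds $\|x_*-y_*\|_\infty<n-1$ and $\|x_*-y_*\|_1<n(n-1)$.*

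The main theorem of Moriguchi, Shioura, and Tsuchimura [7, Theorem 1.3] is the case in which $f_2$ is the indicator function of the hyperplane of constant component sum containing $\mathrm{dom}_{\mathbf R}f_1$. Thus a second M-convex function does not increase their bound. The situation differs for proximity under scaling, where the bound is linear in $n$ for one function but necessarily quadratic for two [6, 13]. We are not aware of an earlier linear bound for the continuous relaxation of (MI).

Examples in Section 4 show that the bound $d$ is best possible for every $d$, and that the quadratic order of the $L_1$ bound cannot be lowered. They also show that, for three M-convex functions, the distance can be $2^{(n-1)/4}/3$ even when the feasible region is a line.

The bound in Theorem 1.3 does not grow when a reformulation adds variables determined linearly by the original ones. We use this in Section 3 to treat networks with an M-convex cost at every node. A special case is the next theorem.

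**Theorem 1.5** (Proximity theorem for (MSF)). *Suppose that* (MSF) *is feasible. For every optimal solution $\xi$ to one of* (MSF) *and $(\overline{\mathsf{MSF}})$, the other problem has an optimal solution $\xi'$ with*
$$\|\xi-\xi'\|_\infty<|E|,\qquad\|\partial\xi-\partial\xi'\|_\infty<|E|.$$

The proof of Theorem 1.3 has two parts. The first is an inequality for one function. It limits how much of $x_*-y_*$ can be forced through exchanges that increase the function at $x_*$, and it uses the two exchange axioms together at a suitably chosen integral point. In the second part, the remaining exchanges of the two functions are shown to form an acyclic graph. Summing the inequality along a reachability cut of this graph gives the dimension bound.

**Remark 1.6.** For one function, [7, Theorem 4.1] also covers closed proper M-convex functions with no assumption on their restriction to $\mathbf Z^n$ or on the integrality of their domain. We do not extend that variant. Our proof uses both the M-convexity of $g_1,g_2$ and the condition on the domains. □

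**Organization** Section 2 collects the facts we need and reviews earlier proximity theorems. Section 3 derives consequences of Theorem 1.3, including Theorem 1.5. Section 4 gives the lower-bound examples and proves Theorem 1.3.

## 2 Preliminaries

### 2.1 Definitions and notation

For $x\in\mathbf R^n$ and $X\subseteq N$ we put
$$x(X)=\sum_{i\in X}x(i),\qquad|x|(X)=\sum_{i\in X}|x(i)|,\qquad\mathrm{supp}(x)=\{i\in N\mid x(i)\ne0\}.$$
The box spanned by $x,y\in\mathbf R^n$ is
$$\mathrm{Box}(x,y)=\{x'\in\mathbf R^n\mid\min\{x(i),y(i)\}\le x'(i)\le\max\{x(i),y(i)\}\ \ (i\in N)\}.$$
The indicator function of a set is $0$ on the set and $+\infty$ elsewhere.

We repeatedly use two elementary facts about a closed proper convex function $f$.

- On a compact set meeting $\mathrm{dom}_{\mathbf R}f$, the minimizers of $f$ form a nonempty compact set.
- If $x\in\mathrm{dom}_{\mathbf R}f$ and $f(x+\varepsilon v)\le f(x)$ for some $\varepsilon>0$, then this holds for every smaller positive $\varepsilon$. The same is true of the strict inequality.

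### 2.2 Base polyhedra and M-convex relaxations

We say simply that $f$ is an M-convex relaxation if its restriction to $\mathbf Z^n$ is M-convex and $f$ is an M-convex relaxation of that restriction. The effective domain of such a function is an *integral base polyhedron*
$$B(\rho)=\{x\in\mathbf R^n\mid x(X)\le\rho(X)\ (X\subseteq N),\ x(N)=\rho(N)\},$$
where $\rho:2^N\to\mathbf Z\cup\{+\infty\}$ is submodular, $\rho(\emptyset)=0$, and $\rho(N)<+\infty$. Conversely, the indicator function of an integral base polyhedron is an M-convex relaxation. See [2], [11, Chapter 4], or [7, Section 2.2].

For an integral vector $w\in B(\rho)$ we have
$$w+\varepsilon e_{ij}\in B(\rho)\ \text{ for some }\varepsilon>0\quad\Longrightarrow\quad w+e_{ij}\in B(\rho).\tag{2.1}$$
Indeed, every $X$ with $i\in X$ and $j\notin X$ then satisfies $w(X)<\rho(X)$, and hence $w(X)+1\le\rho(X)$.

**Lemma 2.1.** *The class of M-convex relaxations is closed under the following operations:*

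(i) *replacing $f(x)$ with $f(-x)$, or with $f(y+x)$ for $y\in\mathbf Z^n$;*

(ii) *adding a function $\sum_i\varphi_i(x(i))$, where each $\varphi_i:\mathbf R\to\mathbf R$ is convex;*

(iii) *summing functions of disjoint sets of variables;*

(iv) *setting $f=+\infty$ outside a nonempty face of $\mathrm{dom}_{\mathbf R}f$.*

*Proof.* These are standard operations, and (i) and (iii) follow directly from the definitions.

For (ii), a separable convex function satisfies the exchange inequality for all $i\in\mathrm{supp}^+(x-y)$, all $j\in\mathrm{supp}^-(x-y)$, and all step lengths up to $\min\{x(i)-y(i),\,y(j)-x(j)\}$. For integral $x,y$ this includes step length one.

For (iv), suppose that $x,y$ lie in a face of $B(\rho)$ and that $x',y'\in B(\rho)$ satisfy $x'+y'=x+y$. Then $x',y'$ lie in the same face, so both exchange axioms are preserved. The domain condition is preserved because a face of an integral polyhedron is integral [14]. □

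We also need Murota's M-convex intersection theorem.

**Theorem 2.2** ([11, Theorem 8.17]). *If $y$ is an optimal solution to* (MI)*, then there is $p\in\mathbf R^n$ such that $y$ minimizes both $g_1(x)-p^\top x$ and $g_2(x)+p^\top x$ over $\mathbf Z^n$.*

### 2.3 Review of proximity theorems for discrete convex optimization problems

**M-convex function minimization** The closest earlier result is the following theorem of Moriguchi, Shioura, and Tsuchimura.

**Theorem 2.3** ([7, Theorem 1.3]). *Let $f$ be an M-convex relaxation of $g$. Every minimizer of either function is at $L_\infty$ distance less than $n-1$ from some minimizer of the other.*

Combining Theorems 2.2 and 2.3 does not yield Theorem 1.3. It gives a real minimizer of $f_1(x)-p^\top x$ near $y$, and another one for $f_2(x)+p^\top x$. These two points may differ, and neither need be feasible for $(\overline{\mathsf{MI}})$.

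For the square sum on one integral base polyhedron, sharper proximity results are given by Frank and Murota [1].

**Separable convex minimization under linear constraints** Hochbaum and Shanthikumar [4] prove the $L_\infty$ bound $n\Delta$ for a separable convex objective, where $\Delta$ is the largest absolute subdeterminant of the integral constraint matrix. Hemmecke, Köppe, and Weismantel [3] give a version in terms of Graver bases. These results yield linear bounds for ordinary convex cost flows. In (MI), however, the objective need not be separable, and the constraint matrix of a base polyhedron need not be totally unimodular.

**M-convex intersection** Murota and Tamura [13] consider a point satisfying a local optimality condition for (MI) with integral step length $\alpha$. They bound its $L_\infty$ distance to an optimal solution by $\mathrm O(n^2(\alpha-1))$. An example of theirs, presented in [6, Example 4.5], attains $(n-2)^2(\alpha-1)/4$. This does not conflict with Theorem 1.3, since scaling preserves neither M-convexity on the integer lattice nor the integrality of base polyhedra.

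Maggiar and Candogan [5] apply continuous relaxation to M-convex functions coupled by general linear equations. Their algorithm returns an integral point with a bounded violation of these equations, and their proximity estimate assumes strong convexity.

**Techniques** From [7] we take the choice of a nearest minimizer and the perturbation by a small multiple of the $L_1$ distance. The graph in Section 4.2 is a variant of the exchange graph of valuated matroid intersection [9]. The set $Y$ in the proof of Lemma 4.3 is an instance of the dependence function of a base polyhedron [2].

## 3 Applications of the proximity theorem

### 3.1 Application to networks with M-convex node costs

Let $G=(V,E)$ be a weakly connected directed graph without loops, and let $E_v$ be the set of arcs incident to $v$. For $\xi\in\mathbf R^E$, define $\xi_v\in\mathbf R^{E_v}$ by $\xi_v(a)=\xi(a)$ if $a$ leaves $v$, and $\xi_v(a)=-\xi(a)$ if $a$ enters $v$. Each node has an M-convex function $g_v$ on $\mathbf Z^{E_v}$ with an M-convex relaxation $f_v$. Consider
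$$(\mathsf{Net})\quad\text{Minimize}\ \sum_{v\in V}g_v(\xi_v)\ \text{ over }\mathbf Z^E,\qquad\quad(\overline{\mathsf{Net}})\quad\text{Minimize}\ \sum_{v\in V}f_v(\xi_v)\ \text{ over }\mathbf R^E.$$
A flow is feasible if its objective value is finite.

**Theorem 3.1.** *Suppose that* (Net) *is feasible and $|E|\ge|V|$. Every optimal solution to one of* (Net) *and $(\overline{\mathsf{Net}})$ is at $L_\infty$ distance less than $|E|-|V|+1$ from some optimal solution to the other.*

*Proof.* Introduce a variable $x(v,a)$ for each $v\in V$ and $a\in E_v$. Let $f_1(x)=\sum_vf_v(x(v,\cdot))$. Let $f_2$ be the indicator function of the subspace defined by $x(v,a)+x(v',a)=0$ for all arcs $a=(v,v')$. Both are M-convex relaxations by Lemma 2.1 (iii).

The substitution $x(v,a)=\xi_v(a)$ identifies (Net) with (MI) and $(\overline{\mathsf{Net}})$ with $(\overline{\mathsf{MI}})$, and it preserves $L_\infty$ distances. For each $v$, the value $\partial\xi(v)=\xi_v(E_v)$ is the same for all feasible flows. Hence $d\le|E|-|V|+1$. The assertion is trivial if $d=0$ and follows from Theorem 1.3 otherwise. □

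### 3.2 Application to the M-convex submodular flow problem

We prove Theorem 1.5. Add to $G$ a node $s$ and an arc $(s,v)$ for every $v\in V$. Let $f_s$ be the chosen relaxation of $g$.

For $v\in V$, let $f_v$ be finite exactly when flow is conserved at $v$ in the enlarged graph and the arcs of $E$ leaving $v$ respect their capacities. On this set, let $f_v$ be the sum of the costs $\varphi_a$ of those arcs. Its domain is a nonempty intersection of an integral box with the hyperplane of component sum zero, which is an integral base polyhedron. Hence $f_v$ is an M-convex relaxation by Lemma 2.1 (ii).

Conservation forces the arc $(s,v)$ to carry $\partial\xi(v)$. The resulting instances of (Net) and $(\overline{\mathsf{Net}})$ are therefore (MSF) and $(\overline{\mathsf{MSF}})$. The enlarged graph is weakly connected and has $|E|+|V|$ arcs and $|V|+1$ nodes. Theorem 3.1 gives the bound $|E|$ on both the old and the new arcs, which proves Theorem 1.5.

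### 3.3 Recovering an integral optimal solution

Let $x_*$ be optimal for $(\overline{\mathsf{MI}})$. Since $\mathrm{dom}_{\mathbf R}f_l$ is an integral base polyhedron, there is $y_l\in\mathrm{dom}_{\mathbf Z}\,g_l$ with $\|y_l-x_*\|_\infty<1$ for $l=1,2$ (see [7, Section 3.2]). Once these two roundings are known, the remaining work does not depend on the size of the domains.

**Corollary 3.2.** *Suppose that* (MI) *is feasible and that such vectors $y_1,y_2$ are given. Then* (MI) *can be solved with a number of function evaluations and arithmetic operations bounded by a polynomial in $n$.*

*Proof.* By Corollary 1.4, the cube $\{y\mid\|y-y_1\|_\infty\le n\}$ contains an optimal solution to (MI). It also contains $y_1$ and $y_2$. Let $b$ be its smallest corner. Take disjoint sets $N_i$ $(i\in N)$ of size $2n$. For $Z\subseteq\bigcup_iN_i$, put $c_Z(i)=|Z\cap N_i|$ and $\omega_l(Z)=-g_l(b+c_Z)$.

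Each $\omega_l$ is a valuated matroid. To see this, take two sets $Z,Z'$ of finite value and an element of $(Z\setminus Z')\cap N_i$. If $c_Z(i)\le c_{Z'}(i)$, exchange it with an element of $(Z'\setminus Z)\cap N_i$. Otherwise, exchange it with an element of $(Z'\setminus Z)\cap N_j$, where $j$ is given by (M-EXC[Z]).

The vector $y_l$ provides a base of $\omega_l$. It remains to maximize $\omega_1+\omega_2$ on a ground set of size $2n^2$. Murota's valuated matroid intersection algorithm [9] does this in strongly polynomial time. □

## 4 Proofs

We begin with two examples that show the limits of Theorem 1.3. For a partition $\Pi$ of the ground set, let $\delta_\Pi$ be the indicator function of $\{x\mid x(C)=0\ (C\in\Pi)\}$. It is an M-convex relaxation by Lemma 2.1 (iii).

**Example 4.1** (Tightness). Let $d\ge1$, $h\ge0$, and $n=d+2h+1$. On the ground set $\{a_1,\dots,a_d,c_1,\dots,c_{2h+1}\}$, take
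$$\begin{aligned}\Pi_1&=\{\{a_1,\dots,a_d,c_1\},\{c_2,c_3\},\dots,\{c_{2h},c_{2h+1}\}\},\\ \Pi_2&=\{\{c_1,c_2\},\dots,\{c_{2h-1},c_{2h}\},\{c_{2h+1},a_1,\dots,a_d\}\}.\end{aligned}$$
For $0<\theta<1$, let $\psi(t)=\max\{\theta-t,\ (t-\theta)/(1-\theta)\}$. Its unique real minimizer is $\theta$, and its unique integral minimizer is $0$. Put
$$f_1(x)=\delta_{\Pi_1}(x)+\sum_{i=1}^d\psi(x(a_i)),\qquad f_2=\delta_{\Pi_2}.$$
On $\Omega$ the values $x(a_i)$ are free and $x(c_t)=(-1)^t\sum_ix(a_i)$, so $\dim\Omega=d$. The unique integral optimum is $y_*=\mathbf 0$, and the unique real optimum has $x_*(a_i)=\theta$ for all $i$. Therefore
$$\|x_*-y_*\|_\infty=d\theta,\qquad\|x_*-y_*\|_1=(n-d+1)d\theta.$$
The first distance tends to $d$ as $\theta\to1$. For $d=2h+2$, the second tends to $(n+1)^2/4$. □

**Example 4.2** (Three functions). Take $n=4m+1$ elements $s$ and $a_t,b_t,c_t,q_t$ $(1\le t\le m)$, and three partitions with the following blocks:

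- $\Pi_1$ contains $\{a_t,b_t,c_t\}$ for every $t$.
- $\Pi_2$ contains $\{a_t,q_t\}$ for every $t$.
- $\Pi_3$ contains $\{b_t,q_t\}$ for every $t$, and $\{c_t,a_{t+1}\}$ for $t<m$.

In each partition, the remaining elements, including $s$, form one more block. The common domain of the three functions $\delta_{\Pi_l}$ is the line
$$x(a_t)=x(b_t)=-x(q_t)=2^{t-1}\tau,\qquad x(c_t)=-2^t\tau,\qquad x(s)=(2^m-1)\tau\qquad(\tau\in\mathbf R).$$
Add $(x(a_1)-1/3)^2$ to $\delta_{\Pi_1}$. The sum of the three functions is then minimized only at $\tau=0$ over $\mathbf Z^n$, and only at $\tau=1/3$ over $\mathbf R^n$. These points are at $L_\infty$ distance $2^m/3$. □

### 4.1 Two key lemmas

Throughout this subsection, $f$ is an M-convex relaxation such that
$$f(\mathbf 0)\le f(w)\qquad(\forall w\in\mathbf Z^n).\tag{4.1}$$
In particular, $\mathbf 0\in\mathrm{dom}_{\mathbf R}f$, and $x(N)=0$ for all $x\in\mathrm{dom}_{\mathbf R}f$.

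**Lemma 4.3.** *Let $z\in\mathrm{dom}_{\mathbf R}f$ be nonzero, and put $P=\mathrm{supp}^+(z)$ and $Q=\mathrm{supp}^-(z)$. If*
$$f(z-\varepsilon e_{ij})>f(z)\qquad(\forall i\in P,\ \forall j\in Q,\ \forall\varepsilon>0),\tag{4.2}$$
*then $z(P)<|P|+|Q|-1$.*

*Proof.* Put $S=P\cup Q$. We first prove
$$\sum_{i\in P}\lceil z(i)\rceil\le|S|-1.\tag{4.3}$$
Suppose that (4.3) fails. Define $u\in\mathbf Z^S$ by
$$u(i)=\lceil z(i)\rceil-1\quad(i\in P),\qquad u(j)=-1\quad(j\in Q).$$
Then $u(S)\ge0$. Among the integral vectors in $\mathrm{dom}_{\mathbf R}f$ with support in $S$, choose $w$ minimizing
$$\Phi(w)=\sum_{i\in S}\max\{w(i)-u(i),0\}.$$
Such a vector exists because $\mathbf 0$ is a candidate and $\Phi$ takes nonnegative integer values.

**Claim 1:** There is a nonempty set $Y\subseteq S$ such that

(a) $w(i)\le u(i)$ for all $i\in Y$;

(b) if $i\in Y$, $j\in S$, and $w+\varepsilon e_{ij}\in\mathrm{dom}_{\mathbf R}f$ for some $\varepsilon>0$, then $j\in Y$.

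[Proof of Claim 1] If $w\le u$ on $S$, take $Y=S$. Otherwise, since $w(S)=0\le u(S)$, some $k\in S$ has $w(k)<u(k)$. Put
$$Y=\{j\in S\mid w+\varepsilon e_{kj}\in\mathrm{dom}_{\mathbf R}f\text{ for some }\varepsilon>0\}.$$
This set contains $k$. Suppose that $j\in Y$ and $w(j)>u(j)$. Then $w+e_{kj}\in\mathrm{dom}_{\mathbf R}f$ by (2.1), and $\Phi(w+e_{kj})=\Phi(w)-1$, contrary to the choice of $w$. This proves (a).

For $i,j$ as in (b) and small $\varepsilon>0$, both $w+\varepsilon e_{ki}$ and $w+\varepsilon e_{ij}$ lie in $\mathrm{dom}_{\mathbf R}f$. So does their midpoint $w+(\varepsilon/2)e_{kj}$, and hence $j\in Y$. [End of the proof of Claim 1]

**Claim 2:** There is a map $\sigma:Y\to Y$, sending $Y\cap Q$ into $P$ and $Y\cap P$ into $Q$, such that for all small $\varepsilon>0$
$$f(w+\varepsilon e_{i\sigma(i)})\le f(w)\qquad(i\in Y),$$
with strict inequality for $i\in Y\cap P$.

[Proof of Claim 2] Let $i\in Y\cap Q$. By (a), $w(i)<0$. Applying (M-EXC[Z]) to $\mathbf 0$, $w$, and $i$, we obtain $j$ with $w(j)>0$ and
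$$f(\mathbf 0)+f(w)\ge f(-e_{ij})+f(w+e_{ij}).$$
By (4.1), $f(w+e_{ij})\le f(w)$, and convexity extends this to smaller step lengths. We have $j\in\mathrm{supp}(w)\subseteq S$, so $j\in Y$ by (b). Then $u(j)\ge w(j)>0$ by (a), which implies $j\in P$. Set $\sigma(i)=j$.

Next let $i\in Y\cap P$. By (a), $w(i)<z(i)$. Applying (M-EXC[R]) to $z$, $w$, and $i$, we obtain $j$ with $z(j)<w(j)$ and
$$f(z)+f(w)\ge f(z-\varepsilon e_{ij})+f(w+\varepsilon e_{ij})$$
for all small $\varepsilon>0$. Both $z$ and $w$ vanish outside $S$, so $j\in S$, and $j\in Y$ by (b). On $Y\cap P$ we have $w\le u<z$, so $j\in Q$. Now (4.2) gives $f(w+\varepsilon e_{ij})<f(w)$. Set $\sigma(i)=j$. [End of the proof of Claim 2]

Since $Y$ is finite and nonempty, $\sigma$ has a cycle $\Gamma$, and $\Gamma$ meets $P$. The vectors $e_{i\sigma(i)}$ $(i\in\Gamma)$ sum to zero. For small $\varepsilon>0$, convexity and Claim 2 give
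$$f(w)\le\frac1{|\Gamma|}\sum_{i\in\Gamma}f(w+\varepsilon e_{i\sigma(i)})<f(w).$$
This contradiction proves (4.3).

The function $x\mapsto f(-x)$ and the vector $-z$ also satisfy the hypotheses. Hence
$$\sum_{j\in Q}\lceil-z(j)\rceil\le|S|-1.\tag{4.4}$$
Suppose finally that $z(P)\ge|S|-1$. Since $z(P)=-z(Q)$, inequalities (4.3) and (4.4) force $z$ to be integral. By (M-EXC[Z]) applied to $z$ and $\mathbf 0$, there are $i\in P$ and $j\in Q$ with
$$f(z)+f(\mathbf 0)\ge f(z-e_{ij})+f(e_{ij}).$$
This contradicts (4.1) and (4.2). □

In the next lemma, the strict inequality (4.2) is assumed only for some of the pairs.

**Lemma 4.4.** *Let $z\in\mathrm{dom}_{\mathbf R}f$, and let $C\subseteq N$ satisfy $x(C)=0$ for all $x\in\mathrm{dom}_{\mathbf R}f$. Let*
$$I\subseteq C\cap\mathrm{supp}^+(z),\qquad J\subseteq C\cap\mathrm{supp}^-(z),\qquad K=(C\cap\mathrm{supp}^-(z))\setminus J,$$
*and suppose that*
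$$f(z-\varepsilon e_{ij})>f(z)\qquad(\forall i\in I,\ \forall j\in J,\ \forall\varepsilon>0).\tag{4.5}$$
*If $z(I)+z(K)>0$, then $z(I)+z(K)<|I|+|J|-1$.*

*Proof.* The sets
$$F=\{x\in\mathrm{dom}_{\mathbf R}f\cap\mathrm{Box}(\mathbf 0,z)\mid\mathrm{supp}(x)\subseteq I\cup J\cup K\},\qquad F_0=\{x\in F\mid\mathrm{supp}(x)\subseteq I\cup J\}$$
are compact and contain $\mathbf 0$. Let $z'$ be a minimizer of $f$ on $F_0$ with the smallest $L_1$ norm. We shall show that $z'(I)\ge z(I)+z(K)$ and then apply Lemma 4.3 to $z'$.

Choose $\tilde x\in F$ by minimizing, in this order of priority,

1. $\tilde x(K)$,
2. $f(\tilde x)$,
3. $\|\tilde x-z'\|_1$.

**Claim 1:** $\tilde x(i)=z(i)$ for all $i\in I$.

[Proof of Claim 1] Suppose that $\tilde x(i)<z(i)$ for some $i\in I$. By (M-EXC[R]), there is $j$ with $z(j)<\tilde x(j)$ and
$$f(z)+f(\tilde x)\ge f(z-\varepsilon e_{ij})+f(\tilde x+\varepsilon e_{ij})$$
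for all small $\varepsilon>0$. Since $\tilde x\in\mathrm{Box}(\mathbf 0,z)$, we have $j\in\mathrm{supp}^-(z)$. Since $\tilde x$ and $\tilde x+\varepsilon e_{ij}$ both lie in $\mathrm{dom}_{\mathbf R}f$, we have $e_{ij}(C)=0$, so $j\in C$. Thus $j\in J\cup K$, and $\tilde x+\varepsilon e_{ij}\in F$ for small $\varepsilon$.

If $j\in K$, this vector improves the first criterion. If $j\in J$, it preserves the first criterion and improves the second, by (4.5). Both cases contradict the choice of $\tilde x$. [End of the proof of Claim 1]

**Claim 2:** $z'(j)\le\tilde x(j)$ for all $j\in J$.

[Proof of Claim 2] Suppose that $z'(j)>\tilde x(j)$ for some $j\in J$. By (M-EXC[R]), there is $h$ with $z'(h)<\tilde x(h)$ and
$$f(z')+f(\tilde x)\ge f(z'-\varepsilon e_{jh})+f(\tilde x+\varepsilon e_{jh})$$
for all small $\varepsilon>0$. Outside $I\cup J$ we have $z'=0\ge\tilde x$, so $h\in I\cup J$. For small $\varepsilon$, both new vectors lie in $\mathrm{Box}(z',\tilde x)\subseteq\mathrm{Box}(\mathbf 0,z)$. Hence $z'-\varepsilon e_{jh}\in F_0$ and $\tilde x+\varepsilon e_{jh}\in F$.

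Since $z'$ minimizes $f$ on $F_0$, it follows that $f(\tilde x+\varepsilon e_{jh})\le f(\tilde x)$. The vector $\tilde x+\varepsilon e_{jh}$ also agrees with $\tilde x$ on $K$ and is closer to $z'$. This contradicts the choice of $\tilde x$. [End of the proof of Claim 2]

We have $z'(N)=\tilde x(N)=0$ and $\tilde x(K)\ge z(K)$. Together with the two claims, this yields
$$z'(I)=-z'(J)\ge-\tilde x(J)=\tilde x(I)+\tilde x(K)\ge z(I)+z(K)>0.\tag{4.6}$$
In particular, $z'\ne\mathbf 0$.

Let $i\in\mathrm{supp}^+(z')\subseteq I$ and $j\in\mathrm{supp}^-(z')\subseteq J$. For small $\varepsilon>0$, the vector $z'-\varepsilon e_{ij}$ either lies outside $\mathrm{dom}_{\mathbf R}f$, or lies in $F_0$ and has smaller $L_1$ norm than $z'$. In both cases $f(z'-\varepsilon e_{ij})>f(z')$, and convexity extends this to all $\varepsilon>0$. Lemma 4.3 therefore gives
$$z'(I)<|\mathrm{supp}(z')|-1\le|I|+|J|-1.$$
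Combining this with (4.6) proves the lemma. □

### 4.2 A distance bound for two functions

We return to the setting of Theorem 1.3 and put $f_{\rm sum}=f_1+f_2$.

**Proposition 4.5.** *Let $y$ be optimal for* (MI)*, and let $\hat x\in\Omega$ be the unique minimizer of $f_{\rm sum}$ on $\mathrm{Box}(\hat x,y)$. Then $\|\hat x-y\|_\infty<d$.*

*Proof.* Since $d\ge1$, we may assume $\hat x\ne y$. By Lemma 2.1 (i), we may assume that $y=\mathbf 0$ and that $z=\hat x$ has a component $k$ with $z(k)=\|z\|_\infty>0$. Put
$$P=\mathrm{supp}^+(z),\qquad Q=\mathrm{supp}^-(z),\qquad S=P\cup Q.$$

**Step 1: Passing to faces.** Write $\mathrm{dom}_{\mathbf R}f_l=B(\rho_l)$ for $l=1,2$. Take a point $x^\circ$ in the relative interior of $\Omega$, and let
$$\mathcal T_l=\{X\subseteq N\mid x^\circ(X)=\rho_l(X)\}.$$
This family contains $\emptyset$ and $N$. By submodularity it is closed under union and intersection.

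Take a maximal chain $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_r=N$ in $\mathcal T_l$, and let $\Pi_l$ be the partition of $N$ into the blocks $X_t\setminus X_{t-1}$. Every $X\in\mathcal T_l$ is a union of blocks. Otherwise some set $(X\cap X_t)\cup X_{t-1}$ could be inserted into the chain.

A linear function that attains its maximum over $\Omega$ at $x^\circ$ is constant on $\Omega$. Hence $\Omega$ is contained in the face
$$\{x\in B(\rho_l)\mid x(X)=\rho_l(X)\ \ (X\in\mathcal T_l)\}.$$
Restrict $f_l$ to this face for $l=1,2$. By Lemma 2.1 (iv) the new functions are M-convex relaxations, and their sum is still $f_{\rm sum}$.

Apply Theorem 2.2 to the restricted functions, then subtract $p^\top x$ from the first and add it to the second. This again preserves the sum. We may thus assume, for $l=1,2$, that
$$f_l(\mathbf 0)\le f_l(w)\qquad(\forall w\in\mathbf Z^n),\tag{4.7}$$
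$$x(C)=0\qquad(\forall x\in\mathrm{dom}_{\mathbf R}f_l,\ \forall C\in\Pi_l).\tag{4.8}$$
Here (4.8) holds because $x(C)$ is constant on the face, which contains $\mathbf 0$.

Let $\mathcal C$ be the collection of blocks of $\Pi_1$ and $\Pi_2$ that meet $S$. A set occurring in both partitions is counted as two different blocks.

**Claim 1:** $|S|+1-|\mathcal C|\le d$.

[Proof of Claim 1] Let $W$ be the space of vectors $v$ with $\mathrm{supp}(v)\subseteq S$ and $v(C)=0$ for all $C\in\mathcal C$. These $|\mathcal C|$ equations are linearly dependent on $\mathbf R^S$, since those from either partition sum to $v(S)=0$. Hence $\dim W\ge|S|-|\mathcal C|+1$.

Every $v\in W$ satisfies $v(X)=0$ for all $X\in\mathcal T_1\cup\mathcal T_2$. All other constraints of $B(\rho_1)$ and $B(\rho_2)$ have positive slack at $x^\circ$. Thus $x^\circ+\varepsilon v\in\Omega$ for small $\varepsilon>0$, and $\dim W\le d$. [End of the proof of Claim 1]

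**Step 2: The exchange graph.** Define a directed graph $H$ on the node set $S$. For $i\in P$ and $j\in Q$,

- $(i,j)$ is an arc if $f_1(z-\varepsilon e_{ij})\le f_1(z)$ for some $\varepsilon>0$;
- $(j,i)$ is an arc if $f_2(z-\varepsilon e_{ij})\le f_2(z)$ for some $\varepsilon>0$.

**Claim 2:** $H$ has no directed cycle.

[Proof of Claim 2] Suppose that $i_1,j_1,\dots,i_m,j_m$ is a simple directed cycle with $i_t\in P$ and $j_t\in Q$. With $i_{m+1}=i_1$, put
$$v=\frac1m\sum_{t=1}^me_{i_tj_t}=\frac1m\sum_{t=1}^me_{i_{t+1}j_t}.$$
For small $\varepsilon>0$, the first expression and convexity give $f_1(z-\varepsilon v)\le f_1(z)$. The second gives $f_2(z-\varepsilon v)\le f_2(z)$. But $z-\varepsilon v\in\mathrm{Box}(z,\mathbf 0)\setminus\{z\}$ for small $\varepsilon$, which contradicts the assumption on $\hat x$. [End of the proof of Claim 2]

For $C\in\mathcal C$ define
$$(\mathrm{In}(C),\mathrm{Out}(C))=\begin{cases}(C\cap P,\ C\cap Q)&(C\in\Pi_1),\\(C\cap Q,\ C\cap P)&(C\in\Pi_2).\end{cases}$$
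Both sets are nonempty, because $C$ meets $S$ and $z(C)=0$. Each of the families $\{\mathrm{In}(C)\}_{C\in\mathcal C}$ and $\{\mathrm{Out}(C)\}_{C\in\mathcal C}$ is a partition of $S$. By (4.8), every arc of $H$ goes from $\mathrm{In}(C)$ to $\mathrm{Out}(C)$ for some $C\in\mathcal C$.

**Step 3: Summing over the blocks.** Let $U$ be the set of nodes reachable from $k$ in $H$, including $k$, and put $U'=U\setminus\{k\}$. By Claim 2, every arc with its tail in $U$ has its head in $U'$. Conversely, every node of $U'$ is the head of an arc with its tail in $U$.

For $C\in\mathcal C$, put
$$I_C=\mathrm{In}(C)\cap U,\qquad J_C=\mathrm{Out}(C)\setminus U',\qquad K_C=\mathrm{Out}(C)\cap U',$$
and let $t_C=|z|(I_C)-|z|(K_C)$. Since the two families above partition $S$, we have
$$\sum_{C\in\mathcal C}t_C=|z|(U)-|z|(U')=z(k),\tag{4.9}$$
$$\sum_{C\in\mathcal C}(|I_C|+|J_C|)=|U|+|S\setminus U'|=|S|+1.\tag{4.10}$$

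**Claim 3:** For every $C\in\mathcal C$ we have $t_C\le|I_C|+|J_C|-1$, with strict inequality if $t_C>0$.

[Proof of Claim 3] Suppose first that $t_C>0$. There is no arc from $I_C$ to $J_C$. If $C\in\Pi_1$, this says that (4.5) holds for $f_1$, $z$, $I_C$, and $J_C$. By (4.7) and (4.8), Lemma 4.4 applies and gives the strict inequality.

If $C\in\Pi_2$, put $\check f(x)=f_2(-x)$. For $j\in I_C\subseteq\mathrm{supp}^+(-z)$ and $i\in J_C\subseteq\mathrm{supp}^-(-z)$, the absence of the arc $(j,i)$ means that
$$\check f(-z-\varepsilon e_{ji})=f_2(z-\varepsilon e_{ij})>f_2(z)=\check f(-z)\qquad(\forall\varepsilon>0).$$
So Lemma 4.4 applies to $\check f$ and $-z$, and again gives the strict inequality.

Suppose next that $t_C\le0$. It suffices to show that $I_C$ and $J_C$ are not both empty. If $J_C=\emptyset$, then the nonempty set $\mathrm{Out}(C)$ is contained in $U'$. Any of its elements is the head of an arc with its tail in $U$. This tail belongs to $\mathrm{In}(C)$, so $I_C\ne\emptyset$. [End of the proof of Claim 3]

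Since $z(k)>0$, equation (4.9) shows that $t_C>0$ for at least one block. Summing Claim 3 over $\mathcal C$ and using (4.9), (4.10), and Claim 1, we obtain
$$\|z\|_\infty=z(k)<|S|+1-|\mathcal C|\le d.\qquad\square$$

### 4.3 Proof of Theorem 1.3

#### 4.3.1 Proof of Theorem 1.3 (i)

Let $y_*$ be optimal for (MI), and let $x_0\in\Omega$ be arbitrary. Among the minimizers of $f_{\rm sum}$ on $\mathrm{Box}(x_0,y_*)$, choose $\hat x$ nearest to $y_*$ in the $L_1$ distance. Every other point of $\mathrm{Box}(\hat x,y_*)$ lies in $\mathrm{Box}(x_0,y_*)$ and is nearer to $y_*$, so it has a larger value of $f_{\rm sum}$. Proposition 4.5 applies, and we have
$$f_{\rm sum}(\hat x)\le f_{\rm sum}(x_0),\qquad\|\hat x-y_*\|_\infty<d.\tag{4.11}$$

It follows that the infimum of $f_{\rm sum}$ over $\mathbf R^n$ equals its infimum over the compact cube $\{x\mid\|x-y_*\|_\infty\le d\}$. This infimum is attained because $f_{\rm sum}$ is closed. Taking $x_0$ to be a minimizer in (4.11), we get an optimal solution $x_*=\hat x$ to $(\overline{\mathsf{MI}})$ with $\|x_*-y_*\|_\infty<d$.

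#### 4.3.2 Proof of Theorem 1.3 (ii)

Let $x_*$ be optimal for $(\overline{\mathsf{MI}})$. For $\eta>0$, replace $f_1(x)$ with $f_1(x)+\eta\|x-x_*\|_1$. This is an M-convex relaxation by Lemma 2.1 (ii), and $\Omega$ is unchanged. The new objective function satisfies
$$f_{\rm sum}(x)+\eta\|x-x_*\|_1\ge f_{\rm sum}(x_*)+\eta\|x-x_*\|_1\qquad(x\in\mathbf R^n).$$
Hence $x_*$ is its unique real minimizer, and its level sets are bounded. Since (MI) is feasible, the new objective also has a minimizer $y_\eta$ over $\mathbf Z^n$. Proposition 4.5, applied to the perturbed problem, gives $\|y_\eta-x_*\|_\infty<d$.

Only finitely many integral vectors satisfy this inequality. So one of them, say $y_*$, equals $y_\eta$ for a sequence of values $\eta$ tending to zero. For these values and every feasible solution $y$ to (MI),
$$f_{\rm sum}(y_*)+\eta\|y_*-x_*\|_1\le f_{\rm sum}(y)+\eta\|y-x_*\|_1.$$
Letting $\eta\to0$ shows that $y_*$ is optimal for (MI). This completes the proof of Theorem 1.3. □
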